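\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\StateGen}{\mathsf{StateGen}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{An Elementary Proof of the Equivalence Between Hardness of Learning Mixed States and Inefficiently Verifiable One-Wayness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Cojocaru and Lewis states that average-case hardness of learning (AHL) for mixed quantum states is equivalent to the existence of inefficiently verifiable one-way state generators (IV-OWSGs). Their proof relies on quantum hypothesis selection and on a hardness amplification theorem.

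We give a proof that uses neither. Hypothesis selection is replaced by a single spectral projector, after which the equivalence at inverse-polynomial security takes under a page. The amplification theorem they cite assumes an efficient verifier, so it does not cover their generator. We therefore also prove, directly and against uniform adversaries, that AHL yields IV-OWSGs with negligible security.
\end{abstract}

\section{Introduction}

Learning and cryptography have long been known to constrain each other. Secure cryptosystems produce concept classes that cannot be learned efficiently~\cite{KV94}, and problems that are hard to learn on average produce one-way functions~\cite{IL90,BFKL93}.

For pure quantum states, the corresponding statement is that \emph{average-case hardness of learning (AHL)} is equivalent to the existence of \emph{one-way state generators (OWSGs)}~\cite{HH24,FGSY25}. That proof is easy because a claimed pure state can be checked by projecting onto it. Cojocaru and Lewis~\cite{CL26} treated mixed states, where the matching primitive is the \emph{inefficiently verifiable} OWSG (IV-OWSG). In place of the projection, their verifier runs the hypothesis selection algorithm of B\u{a}descu and O'Donnell~\cite{BO21}, which is itself built on quantum threshold search. This raises a question:
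\begin{center}
\emph{Does the mixed-state equivalence need any quantum learning algorithm at all?}
\end{center}
We show that it does not. One projector per key suffices, just as for pure states.

There is a second matter to settle. The argument of~\cite{CL26} produces a generator with inverse-polynomial security, and then cites Theorem~3.7 of~\cite{MY22} to make the security negligible. That theorem concerns efficient verifiers, and its reduction runs the verifier, so it does not apply as stated. The equivalence between IV-OWSGs and EFI pairs of Batra and Jain~\cite{BJ24} does not supply the step either, since it starts from negligible security against non-uniform adversaries. We prove the step here.

\subsection{Problem Definition and Results}

We use the definitions of~\cite{CL26}. Algorithms are uniform and know the security parameter $\lambda$, and $n=\mathrm{poly}(\lambda)$. Security bounds are required for all sufficiently large $\lambda$.

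\begin{definition}[AHL]
Let $\mathcal C=\{\rho_x\}_{x\in\{0,1\}^n}$ be a class of $n$-qubit states that a QPT algorithm can prepare given $x$. The class is \emph{$(\epsilon,\delta)$-hard-to-learn} if, for some QPT-sampleable distribution $\mathcal D$, every QPT learner $\mathcal A$ and polynomial $t$ satisfy
\[
\Pr_{x\leftarrow\mathcal D,\ y\leftarrow\mathcal A(\rho_x^{\otimes t})}\big[\dtr(\rho_x,\rho_y)\le\epsilon\big]\le\delta .
\]
It is \emph{hard on average} if this holds with $\epsilon$ and $\delta$ inverse polynomial, that is, $\lambda^{-\Theta(1)}$.
\end{definition}

Decreasing $\epsilon$ preserves hardness, so we may take $\epsilon=\lambda^{-c}$ for an integer $c$. IV-OWSGs are recalled in Definition~\ref{def:owsg}. The main theorem of~\cite{CL26} is the equivalence of (a) and (c) below.

\begin{theorem}[Equivalence between mixed AHL and IV-OWSGs]\label{thm:main}
The following are equivalent.
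\begin{enumerate}
\item[(a)] Some class of states is hard on average.
\item[(b)] An $\eta$-secure IV-OWSG exists for some inverse-polynomial $\eta$.
\item[(c)] An IV-OWSG with negligible security exists.
\end{enumerate}
\end{theorem}

Propositions~\ref{prop:fwd} and~\ref{prop:back} give (a)$\Leftrightarrow$(b), Proposition~\ref{prop:amp} gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is trivial. We outline the three arguments.

\paragraph{AHL implies IV-OWSG.}
A verifier is handed a candidate $y$, so it has no need to identify the unknown state. It only has to reject states far from $\rho_y$. We add up the pairwise tests against all such states and accept on the low eigenspace of the sum. Thresholding a sum of projectors is the idea behind the quantum OR test of Harrow, Lin and Montanaro~\cite{HLM17}. The verifier needs $O((n+\lambda)/\epsilon^2)$ copies, whereas the bound used in~\cite{CL26} is at least cubic in $n$.

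\paragraph{IV-OWSG implies AHL.}
A key whose state is near the true one is accepted with good probability. This is the argument of~\cite{CL26}, in condensed form.

\paragraph{Negligible security.}
If no IV-OWSG exists, we show that any efficiently sampled secret can be decoded from about as many random parities as its conditional entropy. One application of this produces candidate labels, and a second ranks them. This part is longer than the citation it replaces, but we know of no other proof of the step. A reader who grants amplification, as~\cite{CL26} does, can stop after Section~\ref{sec:back}.

\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and standard facts. Sections~\ref{sec:fwd} and~\ref{sec:back} prove the two directions while preserving the security level. Section~\ref{sec:amp} obtains negligible security.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cryptographic Definitions}

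\begin{definition}[IV-OWSG~\cite{MY22,MMWY24,CL26}]\label{def:owsg}
An \emph{$\eta$-secure IV-OWSG} consists of a QPT algorithm $\KeyGen$ that samples a classical key $x$, a QPT algorithm $\StateGen$ that maps $x$ to a state $\sigma_x$, and an unbounded algorithm $\Ver$, with two properties.
\begin{itemize}
\item (Correctness) For \emph{every} key $x$, $\Ver(x,\sigma_x)$ accepts with probability $1-\negl(\lambda)$.
\item (Security) For every QPT $\mathcal A$ and polynomial $t$, if $x\leftarrow\KeyGen$ and $y\leftarrow\mathcal A(\sigma_x^{\otimes t})$, then $\Ver(y,\sigma_x)$ accepts with probability at most $\eta$.
\end{itemize}
When $\eta$ is not mentioned, every such $\mathcal A$ must succeed with negligible probability.
\end{definition}

As usual, gates have algebraic entries. An unbounded verifier can therefore compare trace distances and compute spectral projectors.

\subsection{Quantum Information}

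Logarithms are binary. We write $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $S(\rho)$, $H(X|Q)$, $D(\rho\|\sigma)$ for von Neumann entropy, conditional entropy and relative entropy. A \emph{test} is an operator between $0$ and $I$.

\begin{fact}\label{f:maj}
If $\dtr(\rho,\sigma)\ge\epsilon$, some projector $\Pi$ has $\tr(\Pi\rho^{\otimes N})\le\kappa$ and $\tr(\Pi\sigma^{\otimes N})\ge1-\kappa$, where $\kappa=e^{-N\epsilon^2/2}$.
\end{fact}

To see this, apply the Helstrom measurement to each copy, compare the observed frequency with the midpoint of the two means, and use Hoeffding's inequality. The remaining facts are used only in Section~\ref{sec:amp}.

\begin{fact}\label{f:ent}
For $n$-qubit states, $|S(\rho)-S(\sigma)|\le n\,\dtr(\rho,\sigma)+1$ (Fannes--Audenaert) and $D(\rho\|\sigma)\ge2\,\dtr(\rho,\sigma)^2$ (Pinsker). For any positive function $f$ of the outcome of a measurement, $\E_\rho\log f\le D(\rho\|\sigma)+\log\E_\sigma f$ (data processing and Jensen).
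\end{fact}

\begin{fact}[Typicality; see \cite{HR11}]\label{f:typ}
Let $\rho$ be an $n$-qubit state, $0<\zeta\le1$ and $m\ge2\lambda(n+2)^2/\zeta^2$. The eigenvalues of $\rho^{\otimes m}$ outside $[2^{-m(S(\rho)+\zeta)},2^{-m(S(\rho)-\zeta)}]$ sum to at most $2^{1-\lambda}$.
\end{fact}

\begin{fact}\label{f:sim}
Let the observable $A$ be the mean of a $\pm1$-valued QPT measurement. Then $e^{-iAs}$ can be implemented to any inverse-polynomial error in time $\mathrm{poly}(\lambda,s)$.
\end{fact}

Indeed, $A=\langle0|U^\dagger ZU|0\rangle$ for an efficient circuit $U$ with ancillas in $|0\rangle$. Applying $U^\dagger e^{-i\theta Z}U$ and discarding the ancillas implements $e^{-iA\theta}$ up to error $O(\theta^2)$. Repeat $s/\theta$ times, as in~\cite{LMR14}.

\section{AHL implies IV-OWSG}\label{sec:fwd}

\begin{prop}[AHL $\Rightarrow$ IV-OWSG]\label{prop:fwd}
If some class is $(\epsilon,\delta)$-hard-to-learn with $\epsilon$ inverse polynomial, then a $(\delta+2^{-\lambda})$-secure IV-OWSG exists.
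\end{prop}

\begin{proof}
Let $\theta=2^{-\lambda-2}$ and $N=\lceil2(n+2\lambda+4)/\epsilon^2\rceil$, so that Fact~\ref{f:maj} has error $\kappa\le2^{-n}\theta^2$. Call $x$ \emph{far} from $y$ if $\dtr(\rho_x,\rho_y)>\epsilon$. For such a pair, take a projector $\Pi_{x,y}$ that accepts $\rho_x^{\otimes N}$ and rejects $\rho_y^{\otimes N}$, each up to error $\kappa$. Set
\[
A_y=\sum_{x\text{ far from }y}\Pi_{x,y},\qquad T_y=\text{the spectral projector of $A_y$ for eigenvalues at most }\theta .
\]
The generator is as follows.
\begin{itemize}
\item $\KeyGen$ samples $x\leftarrow\mathcal D$.
\item $\StateGen(x)$ outputs $\rho_x^{\otimes N}$.
\item $\Ver(y,\cdot)$ measures $\{T_y,I-T_y\}$ and accepts on $T_y$.
\end{itemize}

\emph{Correctness.} Since $I-T_y\le A_y/\theta$, every key $y$ is rejected on its own state with probability at most $2^n\kappa/\theta\le\theta$.

\emph{Security.} Let $x$ be far from $y$, and write $\Pi=\Pi_{x,y}$. From $\Pi\le A_y$ we get $\|T_y\Pi\|^2=\|T_y\Pi T_y\|\le\theta$. Hence every unit vector $v$ satisfies
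\[
\|T_yv\|^2\le2\|T_y\Pi v\|^2+2\|(I-\Pi)v\|^2\le2\theta+2\|(I-\Pi)v\|^2 .
\]
Averaging over the eigenvectors of $\rho_x^{\otimes N}$ gives $\tr(T_y\rho_x^{\otimes N})\le2\theta+2\kappa\le2^{-\lambda}$. An adversary with $t$ copies of the output is a learner with $Nt$ copies of $\rho_x$. Its answer is therefore far from $x$ except with probability $\delta$, and a far answer is accepted with probability at most $2^{-\lambda}$.
\end{proof}

\section{IV-OWSG implies AHL}\label{sec:back}

\begin{prop}[IV-OWSG $\Rightarrow$ AHL]\label{prop:back}
If an $\eta$-secure IV-OWSG exists, then some class is $(\epsilon,2\eta)$-hard-to-learn for every $\epsilon\le1/3$.
\end{prop}

\begin{proof}
Take the states $\sigma_x$ with $x\leftarrow\KeyGen$, padding keys and states to a common length. By correctness, $\Ver(y,\cdot)$ accepts $\sigma_y$ with probability $1-\negl(\lambda)$. If $\dtr(\sigma_x,\sigma_y)\le\epsilon$, it thus accepts $\sigma_x$ with probability at least $1-\negl(\lambda)-\epsilon\ge1/2$. So a learner that succeeds with probability $p$ breaks the generator with probability at least $p/2$, and $p\le2\eta$.
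\end{proof}

\section{Negligible Security}\label{sec:amp}

\begin{prop}\label{prop:amp}
If some class is $(\epsilon,\delta)$-hard-to-learn with $\epsilon$ inverse polynomial and $\delta<1$ constant, then an IV-OWSG with negligible security exists.
\end{prop}

Throughout this section we \emph{assume that no IV-OWSG with negligible security exists}, and we build a learner that succeeds for infinitely many $\lambda$. Everything will be derived from one attack on one fixed generator. This matters because successive attacks need not succeed at the same values of $\lambda$, an obstacle discussed in~\cite{CCGJ26}. We analyze the evolutions of Fact~\ref{f:sim} as if they were exact, and account for their error at the end.

\subsection{Distinguishing}

We start from the standard construction of one-wayness from indistinguishable pairs~\cite{MY22,MMWY24}, run on many pairs at once.

\begin{lemma}\label{lem:dist}
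Let $p$ be a polynomial, and let $\sigma_{d,0},\sigma_{d,1}$ for $d\le p$ be states that a QPT algorithm prepares from their indices. There are a QPT distinguisher, an inverse polynomial $\gamma$ and an infinite set $\Lambda$ with the following property. If $\lambda\in\Lambda$ and $\dtr(\sigma_{d,0},\sigma_{d,1})\ge1/p$, then the distinguisher, given $d$, is at least $\gamma$ more likely to output $1$ on $\sigma_{d,1}$ than on $\sigma_{d,0}$.
\end{lemma}

\begin{proof}
Consider the generator whose key is a list of uniform strings $u_d\in\{0,1\}^\lambda$. Its state contains $N=2\lambda p^2$ copies of $\sigma_{d,b}$ for each $d$ and each bit $b$ of $u_d$. For every $d$ with distance at least $1/p$, the verifier reads off $u_d$ by Fact~\ref{f:maj} and compares it with the candidate key. This is correct for every key. By assumption, some adversary with $t$ copies passes with inverse-polynomial probability for infinitely many $\lambda$. For these $\lambda$ and each such $d$, it outputs $u_d$ with inverse-polynomial probability.

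If all $\lambda Nt$ registers belonging to $d$ are replaced by $\sigma_{d,0}$, that probability becomes $2^{-\lambda}$. Replace them one at a time. The distinguisher samples a key and a random step of this hybrid, inserts its input at that step if the corresponding key bit is $1$, and outputs $1$ iff the adversary returns $u_d$. Its advantage is the total drop divided by $\lambda Nt$.
\end{proof}

\subsection{Decoding from Random Parities}

A \emph{source} is a QPT algorithm that outputs a secret $x\in\{0,1\}^\nu$ and a register $Q$ in a state $\sigma_x$. A \emph{decoder} receives $Q$, a binary $\ell\times\nu$ matrix $h$ with $0\le\ell<\nu$, and a string $z\in\{0,1\}^\ell$. Let $M_{x,\ell}$ be the test on $Q$ for the event that the decoder outputs $x$, when $h$ is uniform and $z=hx$.

\begin{lemma}\label{lem:dec}
For any two sources there are QPT decoders, a polynomial $L\ge1$ and an infinite set $\Lambda$ such that, for each source and each $\lambda\in\Lambda$, some tests $W_{x,\ell}$ satisfy
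\begin{equation}\label{eq:dec}
W_{x,\ell}\le L\,M_{x,\ell},\qquad \sum_{\ell=0}^{\nu-1}\E_x\big[1-\tr(W_{x,\ell}\sigma_x)\big]\le H(X|Q)+1 .
\end{equation}
\end{lemma}

Informally, $W_{x,\ell}$ marks the part of the state on which $\ell$ parities suffice, and the sum counts the parities needed. The pairs used in the proof follow the classical pseudoentropy constructions~\cite{HILL99,HRV10,VZ12}, which were adapted to quantum primitives in~\cite{CGG24,BJ24}. To keep the reduction uniform, we preserve the distinguisher's advantage by conservation of energy. This plays the role that state repair plays in~\cite{CMSZ21}.

\begin{proof}
\emph{The pairs.} An \emph{item} consists of a sample $(x,Q)$, a uniform $\ell$, a uniform $h$ with $\ell$ rows, and $z=hx$. Its \emph{visible part} is $(Q,\ell,h,z)$. Let $r\in\{0,1\}^\nu$ be uniform. Given $r$ and the visible part, the bit $b=\langle r,x\rangle$ has entropy at most $\alpha:=H(X|Q)/\nu$, by the chain rule over the rows of a random $\nu\times\nu$ matrix.

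Let $k=8\lambda\nu^2$. For $d\le k+2$, the state $\sigma_{d,1}$ consists of the visible parts of $k$ independent items, their vectors $r_j$, a uniform binary $d\times k$ matrix $g$, and the string $g\mathbf b$, where $\mathbf b=(b_1,\dots,b_k)$. In $\sigma_{d,0}$ the last string is uniform instead. For $d=\lceil k\alpha\rceil+2$ the two entropies differ by at least $2$, so Fact~\ref{f:ent} makes the distance inverse polynomial. Apply Lemma~\ref{lem:dist} to the pairs of both sources together. Fix a source, this value of $d$, and a large $\lambda\in\Lambda$.

Given $k$ visible parts and arbitrary pairs $(r_j,b_j)$, define a \emph{score} as follows. Draw $g$, and run the distinguisher with either $g\mathbf b$ or a uniform string, chosen by a fair coin. The score is $+1$ if it identifies the choice and $-1$ otherwise. With the true bits, the mean score is at least $\gamma$. Suppose instead that the bits indexed by a set $J$ are fresh and uniform. Then $g\mathbf b$ is uniform unless those columns of $g$ have rank below $d$. So the mean score is at most $2^{d-|J|}$, \emph{whatever the state of the registers $Q_j$}.

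\emph{Randomizing bits without losing score.} We run $k$ rounds, starting from $J=\emptyset$. Before round $j$ we hold $Q_1,\dots,Q_{j-1}$ and a classical \emph{history}, which consists of $j$, $J$ and the classical data of the earlier items, secrets included. The \emph{value} is the mean score when the held items receive fresh vectors $r$, with uniform bits in $J$ and true bits outside $J$, and the remaining items are fresh with true bits. The initial value is at least $\gamma$.

In round $j$, sample a new item with secret $x$. Let $B(r,b)$ be the observable on $Q_1,\dots,Q_j$ that gives the mean score when this item carries $(r,b)$ and the others are treated as above. It depends on $x$ only through $z$. For uniform $r,b$ put
\[
A=\E_{r,b}\,B(r,b),\qquad G_x=\E_{r,b}\,(-1)^{b+\langle r,x\rangle}B(r,b).
\]
The value is $\langle A+G_x\rangle$ if the item keeps its true bit, and $\langle A\rangle$ if it joins $J$. Let $\xi=\gamma/2k$. Add a flag qubit in state $|0\rangle$, and evolve for time $\tau=\pi/2\xi$ under
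\[
\mathsf H=A\otimes I+G_x\otimes\proj0+\xi\,I\otimes F,\qquad F=|0\rangle\langle1|+|1\rangle\langle0| .
\]
Then measure the flag, and add $j$ to $J$ if it reads $1$. Fact~\ref{f:sim} applies to $A$ and to $\mathsf H/2$, so the round is efficient. The energy $\langle\mathsf H\rangle$ is conserved, while $\langle F\rangle$ starts at $0$ and ends at most $1$. Hence the expected value drops by at most $\xi$ per round and ends at least $\gamma/2$. It follows that
\begin{equation}\label{eq:few}
\Pr\big[\,|J|\le d+\lambda\text{ at the end}\,\big]\ge\gamma/2-2^{-\lambda}.
\end{equation}

Call a history \emph{sticky} if, conditioned on it, the next flag reads $1$ with probability at most $\alpha+1/\nu$. In a run with no sticky history, these conditional probabilities sum to more than $k\alpha+k/\nu\ge d+\lambda+k/2\nu$. By Azuma's inequality, the probability of having no sticky history and $|J|\le d+\lambda$ is at most $e^{-\lambda}$. With~\eqref{eq:few}, a run meets a sticky history with probability at least $\gamma/4$.

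For a history $\chi$, let $W^\chi_{x,\ell}$ be the test on the new register $Q_j$ for the event that the flag reads $0$. Here we average over $h$, and the earlier registers are in their state conditioned on $\chi$. If $\chi$ is sticky, these tests satisfy the second inequality of~\eqref{eq:dec}. So does their average $W_{x,\ell}$ over sticky histories, weighted by $\Pr[\chi]$.

\emph{A flag that stays at $0$ reveals the secret.} Without the term $G_x$, the evolution would take the flag exactly to $|1\rangle$ while applying $e^{-iAs}$ to the other registers. We compare the two evolutions by Duhamel's formula, as in~\cite{FG98}. For $K=\langle0|e^{-i\mathsf H\tau}|0\rangle$ and any vector $v$, it gives $\|Kv\|\le\int_0^\tau\|G_xe^{-iAs}v\|\,ds$. By Cauchy--Schwarz,
\begin{equation}\label{eq:duh}
K^\dagger K\le\tau^2\,\E_{s\in[0,\tau]}\ e^{iAs}G_x^2\,e^{-iAs}.
\end{equation}

The quantum Goldreich--Levin circuit~\cite{AC02} outputs $x$ with POVM element at least $G_x^2$, without knowing $x$. Explicitly, write $B(r,b)=\langle0|U_{r,b}^\dagger ZU_{r,b}|0\rangle$. Prepare the normalized state $\sum_{r,b}(-1)^b|r,b\rangle$, apply $U_{r,b}^\dagger ZU_{r,b}$ controlled on $(r,b)$, apply Hadamards to $(r,b)$, and measure. The outcome $(x,0)$ with all ancillas $0$ has Kraus operator $G_x$.

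The decoder guesses $d$ and $j$, runs $j-1$ rounds on its own samples, and uses its input as the visible part of item $j$. It applies $e^{-iAs}$ for a uniform $s\in[0,\tau]$ and then runs this circuit. By~\eqref{eq:duh},
\[
M_{x,\ell}\ge\frac1{k(k+2)\tau^2}\sum_{\chi\text{ sticky}}\Pr[\chi]\,W^\chi_{x,\ell}\ge\frac{\gamma}{4k(k+2)\tau^2}\,W_{x,\ell}.\qedhere
\]
\end{proof}

We now fix the two sources. Let $\beta=(1-\delta)/3$, $\zeta=\beta\epsilon^2/8$ and $m=\lceil2\lambda(n+2)^2/\zeta^2\rceil$. Let $\phi_y$ be the purification of $\rho_y$ obtained by running its preparation coherently.
\begin{itemize}
\item \emph{Source 1.} The secret is $x\leftarrow\mathcal D$, and $Q=(t,\rho_x^{\otimes2mt})$ for a uniform $t\in\{0,\dots,n-1\}$, padded to a fixed length.
\item \emph{Source 2.} The secret is a uniform $e\in\{0,1\}^{6mn}$, which names a Pauli operator $V_e$ on $3mn$ qubits. For $y\leftarrow\mathcal D$, we set $Q=\big(y,\ V_e(\rho_y^{\otimes2m}\otimes\phi_y^{\otimes m})V_e^\dagger\big)$. Here $V_e$ acts on everything except the purifying registers.
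\end{itemize}
Apply Lemma~\ref{lem:dec} to them, and from now on let $\lambda\in\Lambda$ be large.

\subsection{Sampling Candidates}

Given copies of $\rho_x$, the algorithm $\Samp$ forms the register $Q$ of Source~1. With probability $1/2$ it outputs a uniform label. Otherwise it runs the first decoder with uniform $\ell$, $h$ and $z$. We write $y\sim x$ for its output. The next lemma says that any check which true labels often pass is passed noticeably often by sampled labels. Randomizing the number of copies so that extra copies carry little information follows~\cite{BJ24}.

\begin{lemma}\label{lem:samp}
There is a constant $a$ with the following property. Let $R_x$ consist of $\rho_x^{\otimes2m}$ and a classical tag, which is any function of $x$ with at most $6mn+1$ values. Let $U_y$ be any tests, efficient or not. If $\E_x\tr(U_xR_x)\ge\beta$, then $\mu:=\E_x\E_{y\sim x}\tr(U_yR_x)\ge\lambda^{-a}$.
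\end{lemma}

\begin{proof}
Let $\{P_y\}$ be the POVM of $\Samp$ on $Q$. Then $P_x\ge2^{-n-1}I$. Since a uniform $z$ equals $hx$ with probability $2^{-\ell}$, we also have $W_{x,\ell}\le2nL2^\ell P_x$. Let $\Pi$ project onto the eigenvalues of $P_x$ above $2^{-\ell}/(2n^3L)$. Splitting a unit vector $v$ along $\Pi$ gives $\|W_{x,\ell}^{1/2}v\|\le\|\Pi v\|+1/n$, so $W_{x,\ell}\le\Pi+(3/n)I$.

Sample $(x,Q)$, measure the observable $P_x$, and call the resulting eigenvalue $q$. By~\eqref{eq:dec}, the expected number of $\ell<n$ with $q\le2^{-\ell}/(2n^3L)$ is at most $H(X|Q)+4$. As $q\ge2^{-n-1}$, that number is at least $\log(1/q)-\log(2n^3L)$. Hence $\E\log(1/q)\le H(X|Q)+O(\log\lambda)$.

Adding $2m$ copies to $Q$ lowers the conditional entropy of $X$ by at most $1$, because the drops for $t=0,\dots,n-1$ telescope to at most $n$. Adding the tag lowers it by $O(\log\lambda)$. Thus
\begin{equation}\label{eq:loss}
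\E\log(1/q)\le H(X|QR)+O(\log\lambda).
\end{equation}

Let $\omega_1$ be the joint state of $XQR$. Let $\omega_0$ be the same state with $X$ replaced by an independent uniform label, so that $D(\omega_1\|\omega_0)=n-H(X|QR)$. Read the label $y$, measure $P_y$ on $Q$ to get $q$, and apply the test $U_y$ to $R$. Put $f=q/\mu$ if the test accepts and $f=q$ otherwise; note that $\mu>0$ because every $P_y$ is positive definite. Then
\[
\E_{\omega_0}f=2^{-n}\big(\mu/\mu+1-\mu\big)\le2^{1-n},\qquad \E_{\omega_1}\log f\ge\beta\log(1/\mu)-\E\log(1/q).
\]
Fact~\ref{f:ent} and~\eqref{eq:loss} give $\beta\log(1/\mu)\le O(\log\lambda)$, with a constant independent of the tag and the tests.
\end{proof}

\subsection{Selecting a Candidate}

We rank a candidate $y$ by a dense-coding game. In the \emph{game at level $\ell$}, prepare the register $Q$ of Source~2 for this $y$ and a random $e$, but replace $\rho_y^{\otimes2m}$ by $\omega^{\otimes2m}$, where $\omega=(\rho_x+\rho_y)/2$. The game is won if the second decoder recovers $e$ from $\ell$ random parities. It can be played efficiently given $y$ and $\rho_x^{\otimes2m}$.

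Let $s_\ell(x,y)$ be the winning probability. Let $w_\ell(x,y)$ be the same quantity with $W_{e,\ell}$ in place of $M_{e,\ell}$, so that $w_\ell\le Ls_\ell$. Finally, put $c(x)=\lfloor m(3n+S(\rho_x)-4\zeta)\rfloor$.

\begin{lemma}\label{lem:sound}
For all $x,y$ and all levels $\ell\le c(x)+m\,\dtr(\rho_x,\rho_y)^2$, we have $s_\ell(x,y)=O(2^{-\lambda/2})$.
\end{lemma}

\begin{proof}
Project $\omega^{\otimes2m}$ and the purifying registers of $\phi_y^{\otimes m}$ onto their typical subspaces. By Fact~\ref{f:typ} and gentle measurement, this moves $\omega^{\otimes2m}\otimes\phi_y^{\otimes m}$ by $O(2^{-\lambda/2})$ in trace norm. The result is bounded above by
\[
\Gamma=2^{-2m(S(\omega)-\zeta)}\,I\otimes\Pi ,
\]
where $I$ acts on the $3mn$ qubits and $\Pi$ is a projector of rank at most $2^{m(S(\rho_y)+\zeta)}$ on the purifying registers. The operator $\Gamma$ commutes with every $V_e$. Also $\sum_eM_{e,\ell}\le2^\ell I$, since there are only $2^\ell$ strings $z$. Up to the error above,
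\[
s_\ell(x,y)\le2^{\ell-6mn}\tr\Gamma\le2^{\ell-m(3n+2S(\omega)-S(\rho_y)-3\zeta)} .
\]
By Pinsker's inequality,
\[
2S(\omega)-S(\rho_y)=S(\rho_x)+D(\rho_x\|\omega)+D(\rho_y\|\omega)\ge S(\rho_x)+\dtr(\rho_x,\rho_y)^2 .
\]
The bound is therefore at most $2^{-m\zeta}\le2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
\emph{True labels win at a low level.} A random Pauli makes the $3mn$ qubits maximally mixed and independent of the purifying registers. Hence Source~2 has conditional entropy $\E_x[m(3n+S(\rho_x))]$, and~\eqref{eq:dec} gives
\[
\sum_{\ell<6mn}\E_x\big[1-w_\ell(x,x)\big]\le\E_x\,c(x)+4m\zeta+2 .
\]
By Lemma~\ref{lem:sound}, the levels $\ell\le c(x)$ already contribute at least $\E_x\,c(x)$. The next $\lfloor m\epsilon^2\rfloor$ levels, all of which are below $6mn$, thus contribute at most $4m\zeta+2\le\beta\lfloor m\epsilon^2\rfloor$. So for some $j\le m\epsilon^2$, the level $\ell(x)=c(x)+j$ satisfies $\E_x\,w_{\ell(x)}(x,x)\ge1-\beta$.

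\emph{So do sampled labels.} Let $\mathcal B$ be the set of $x$ with $\E_{y\sim x}\,w_{\ell(x)}(x,y)<\lambda^{-a}$. Tag $x$ with $\ell(x)$ if $x\in\mathcal B$, and with $\bot$ otherwise. For fixed $y$ and $\ell$, the number $w_\ell(x,y)$ is the acceptance probability of a test on $\rho_x^{\otimes2m}$. Let $U_y$ apply that test at the tagged level, and reject on $\bot$. If $\mathcal D(\mathcal B)\ge2\beta$, then $\E_x\tr(U_xR_x)\ge\beta$, and the conclusion of Lemma~\ref{lem:samp} contradicts the definition of $\mathcal B$. Hence $\mathcal D(\mathcal B)<2\beta$.

\emph{The learner.} For each $\ell<6mn$, repeat the following $\lceil\lambda^{a+1}L\rceil$ times with fresh copies: draw $y$ from $\Samp$ and play the game at level $\ell$. Output a label that won at the lowest level at which any game was won.

If $x\notin\mathcal B$, each game at level $\ell(x)$ is won with probability at least $\lambda^{-a}/L$, so one of them is won except with probability $e^{-\lambda}$. We have $\ell(x)\le c(x)+m\epsilon^2$. By Lemma~\ref{lem:sound} and a union bound, no $y$ with $\dtr(\rho_x,\rho_y)>\epsilon$ wins at any level up to $\ell(x)$, except with negligible probability. The learner therefore succeeds with probability at least $1-2\beta-\negl(\lambda)$.

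It uses polynomially many evolutions, each for polynomial time, so Fact~\ref{f:sim} implements all of them with total error $o(1)$. The resulting uniform QPT learner succeeds with probability greater than $1-3\beta=\delta$ for infinitely many $\lambda$. This contradicts hardness of learning, and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
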